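# FEDCSO-LORA AS BLOCK COORDINATE SGD: A SHORT PROOF OF NONCONVEX CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedCSO-LoRA trains a shared low-rank adapter across clients with unequal rank budgets, and its main theorem bounds the average squared gradient norm by $O(T^{-1/2})$. The existing proof translates between folded and full-size factors, bounds client drift in mean square, estimates the bias before and after server filtering, and separates mean from variance under a step-size condition. We give a simpler proof. In each client's own latent basis, local training is block coordinate SGD. One identity for a single local direction accounts for drift and filtering together, and the Cauchy–Schwarz inequality turns it into descent. The argument is self-contained, recovers every constant of the theorem, and does not need the step-size condition.

## 1 INTRODUCTION

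Low-Rank Adaptation (LoRA) fine-tunes a model by learning a product of two thin matrices (Hu et al., 2022). Its small trainable state suits federated learning, where clients exchange updates instead of data (McMahan et al., 2017). When clients can afford different ranks, FedCSO-LoRA (Anonymous, 2027) lets each one train a sampled subspace of a common adapter and filters the combined update at the server. Theorem 5.1 of that paper shows that the method approaches stationarity of the global objective.

The obstacle in proving this theorem is dependence. A sampled subspace is reused for several steps, so it is correlated with the local iterates. It also helps determine the filter, so the filter is correlated with the update it multiplies. The original proof treats these effects in successive estimates and then applies a bias–variance form of the descent argument.

Less is needed. Both errors are bounded, on every sample path, by multiples of the lengths of the local directions. The same lengths control the quadratic term in the descent inequality. One moment bound therefore serves for the whole proof. We make three simplifications.

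- We read the algorithm in the client's latent basis. Folding then means freezing some blocks of variables, and the probability correction is a multiplier with mean one.
- We bound the bias of a single filtered direction by one identity and first moments. This replaces the mean-square drift estimate and the two aggregate bias estimates.
- We derive descent without a variance decomposition, a polarization identity, or a restriction on the step size.

## 2 RELATED WORK

**Heterogeneous Federated Adaptation.** FSLoRA trains randomly selected components of a global adapter and analyzes a sketched objective (Fang et al., 2026). Fed-PLoRA writes the adapter as a sum of rank-one modules and folds the unselected ones into the frozen weight (Zhang et al., 2026). The closest work is Anonymous (2027), which contains the only earlier proof of the theorem that we know. The algorithm, the assumptions, the bound, and the identification of drift and filtering as the two sources of bias are theirs. We apply the rank-one view of Fed-PLoRA in a rotated basis to shorten their analysis.

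**Local and Coordinate Methods.** Randomized block coordinate descent (Nesterov, 2012) and inverse-probability weighting (Horvitz & Thompson, 1952) are classical. Yu et al. (2019) analyze local SGD through mean-square drift, variance decomposition, polarization, and a step size of at most $1/L$. The original FedCSO-LoRA proof has the same pattern. Ji et al. (2026) study importance-weighted local coordinate steps in a random subspace and split a round into an unbiased term, drift, and martingale noise. For the theorem considered here, the first moment of the drift suffices and the noise needs no separate estimate.

**Gradient Methods with Errors.** Bounding the effect of an error by its norm times the gradient norm is an old device; see Bertsekas & Tsitsiklis (2000). Ajalloeian & Stich (2020) obtain a bound of the same shape as the theorem from assumed bias and variance bounds. Demidovich et al. (2023) work instead with an inner-product bound and an uncentered second moment, and Liu (2026) argues similarly for federated low-rank projection. Our last step follows this uncentered approach. We prove it directly and invoke none of these results.

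## 3 PROBLEM FORMULATION

An adapted layer has weight $W_0+BA$, with $W_0$ frozen, $B\in\mathbb R^{m\times R}$, and $A\in\mathbb R^{R\times n}$. For $X=(B,A)$, the objective is

$$J(X)=\sum_{i=1}^N p_if_i(X),\qquad f_i(X)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell(W_0+BA;\xi),\tag{1}$$

where $p_i>0$ and $\sum_ip_i=1$. Pairs carry the Frobenius inner product. A symmetric $R\times R$ matrix $C$ acts on pairs by $CX=(BC,CA)$. With several adapted layers, every construction below is made layer by layer and inner products are summed over layers.

We recall round $t$ of FedCSO-LoRA, starting from $X_t=X=(B,A)$. The initial point $X_0$ is fixed. Let $\mathcal H_t$ be the history before the round, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

**Sampling.** Client $i$ builds an orthonormal basis $v_{i1},\dots,v_{iR}$ of $\mathbb R^R$. The selection and coordination rules that produce it play no role in the theorem. The client then draws a set $\mathcal I_i$ of $k_i$ indices, where $k_i$ is its rank budget. Given $\mathcal H_t$ and the basis, index $j$ is included with probability $\pi_{ij}$. Let $Q_i$ have columns $v_{ij}$ for $j\in\mathcal I_i$, and let $D_i=\operatorname{diag}(1/\pi_{ij}:j\in\mathcal I_i)$.

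**Local training.** The client uses the folded weight

$$W_0+B(I-Q_iQ_i^\top)A+\bar B\bar A,\tag{2}$$

initialized at $(\bar B,\bar A)=(BQ_i,Q_i^\top A)$. It takes $K\ge1$ steps

$$(\bar B,\bar A)\leftarrow(\bar B,\bar A)-\gamma\big((\nabla_{\bar B}\bar f)D_i,\ D_i\nabla_{\bar A}\bar f\big),\tag{3}$$

where $\bar f$ is the loss of (2) on a fresh batch. After $h$ steps, its lifted model is

$$Y_i^h=X+\big((\bar B-BQ_i)Q_i^\top,\ Q_i(\bar A-Q_i^\top A)\big).\tag{4}$$

We write $\widehat g_i^h$ for the gradient of the next batch loss with respect to the full-size factors, evaluated at $Y_i^h$.

**Aggregation.** With clipping applied to eigenvalues, the server sets

$$F=(1-\rho)I+\rho\operatorname{clip}_{[0,1]}\Big(\sum_i\frac{p_iR}{k_i}Q_iQ_i^\top\Big),\qquad X_{t+1}=X+\eta_sF\sum_ip_i(Y_i^K-X).\tag{5}$$

The effective step size is $\eta=\eta_s\gamma K$.

## 4 BLOCK COORDINATE FORM

### 4.1 Latent Blocks

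Given an orthonormal basis $v_1,\dots,v_R$, call $X[j]=(Bv_j,\ v_j^\top A)$ the $j$th *block* of $X$. Since $\sum_jv_jv_j^\top=I$,

$$BA=\sum_j(Bv_j)(v_j^\top A),\qquad \|X\|^2=\sum_j\|X[j]\|^2.\tag{6}$$

Each block thus contributes one rank-one summand to the adapter, and passing to blocks is an orthogonal change of variables. In particular, the gradient with respect to block $j$ is block $j$ of the gradient. The matrix $\sum_jc_jv_jv_j^\top$ multiplies block $j$ by $c_j$, so its operator norm on pairs is $\max_j|c_j|$.

### 4.2 Local Training and Server Aggregation

In these variables, a client trains the sampled summands of (6) and freezes the rest. Define

$$S_i=\sum_{j=1}^R\frac{\mathbf 1\{j\in\mathcal I_i\}}{\pi_{ij}}\,v_{ij}v_{ij}^\top,\qquad d_i^h=S_i\widehat g_i^h.$$

**Proposition 4.1** (Block coordinate form)**.** *The local models satisfy*

$$Y_i^h=X-\gamma\sum_{s<h}d_i^s.\tag{7}$$

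*If every $\pi_{ij}\ge1/M$, then*

$$\mathbb E_tS_i=I,\qquad\|S_i\|\le M,\qquad\|F\|\le1,\qquad\|I-F\|\le\rho.\tag{8}$$

The proof is in Appendix A.1. Nothing else about LoRA is used afterwards.

## 5 THEORETICAL ANALYSIS

We keep the hypotheses of Anonymous (2027): smoothness along the trajectories, a lower bound $J_*$, unbiased stochastic gradients with second moment at most $G^2$, and inclusion probabilities at least $1/M$. Appendix A.2 states them formally. Put $g_t=\nabla J(X_t)$ and $\Delta_J=J(X_0)-J_*$.

**Theorem 5.1** (Nonconvex convergence; Anonymous, 2027)**.** *Let Assumptions A.1–A.3 hold, with $\gamma,\eta_s>0$ and $0\le\rho<1$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{2\Delta_J}{\eta T}+L\eta M^2G^2+G^2\Big(\frac{L\gamma(K-1)M^2}{2}+\rho M\Big)^2.\tag{9}$$

*Suppose further that $\gamma=a/\sqrt T$ and $\rho=\min\{\rho_{\max},\lambda\gamma K\}$, where $K$, $\eta_s$, $a>0$, $\lambda\ge0$, and $\rho_{\max}\in[0,1)$ do not depend on $T$. Then*

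$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{2\Delta_J/(\eta_saK)+L\eta_saKM^2G^2}{\sqrt T}+\frac{a^2G^2}{T}\Big(\frac{L(K-1)M^2}{2}+\lambda KM\Big)^2,\tag{10}$$

*which is $O(T^{-1/2})$.*

The proof is in Appendix A.2.

These are exactly Eqs. (16) and (17) of the original paper, without its conditions $\eta\le1/L$ and $\eta_saK\le1/L$. The last term of (9) has a direct reading. Each local direction has mean length at most $MG$. The filter biases it by at most $\rho$ times this amount, and each earlier local step adds at most $L\gamma M$ times this amount. On average there are $(K-1)/2$ earlier steps.

## 6 LIMITATIONS

Our contribution is a simplification with standard tools, and it shares the outline of smoothness followed by telescoping with the original proof. Like the original theorem, it does not show that one choice of basis is better than another. Dropping $\eta\le1/L$ shortens the argument but gives no new useful range of step sizes: the assumptions imply $\|g_t\|\le G$, and the right side of (9) is at least $G^2$ when $\eta>1/L$.

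## 7 COMPARISON OF PROOFS

Table 1 lists the steps that are replaced.

Table 1: The two proofs. Numbers in the middle column refer to Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Relate folded and full factors | Auxiliary increments, gradient maps, and matrix product identities (Eqs. 18–22) | Freeze summands in (6) |
| Bound the bias | Mean-square drift by Minkowski's inequality, then the unfiltered aggregate, then the filtered aggregate (Eqs. 52–55) | First moments in the single identity (11) |
| Obtain descent | Variance decomposition, polarization, and a sign check on the leftover term (Eq. 56) | Cauchy–Schwarz and $2xy\le x^2+y^2$ |
| Restrict the step size | $\eta\le1/L$ | Not needed |

The last two rows have a common cause. For the server direction $u$, the original proof splits $\mathbb E_t\|u\|^2$ into $\|\mathbb E_tu\|^2$ and a variance, and bounds the variance by $M^2G^2$. That constant already bounds the whole second moment, so the squared mean is counted twice. Polarization and the step-size condition then cancel the extra copy. Leaving the second moment intact avoids this detour and loses nothing. When $K=1$ and $\rho=0$, summing our inequality (13) even gives half the right side of (9).

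## 8 CONCLUSION

FedCSO-LoRA is block coordinate SGD in client-specific bases, followed by averaging and a contraction close to the identity. From this description, its convergence theorem follows with the original constants from one identity and one descent inequality.

## APPENDIX

## A THEORETICAL RESULTS AND PROOFS

### A.1 Block Coordinate Form

*Proof of Proposition 4.1.* Take blocks in the basis of client $i$. By (4), the sampled blocks of $Y_i^h$ consist of the columns of $\bar B$ and the rows of $\bar A$, and its other blocks are those of $X$. By (6), the weight represented by $Y_i^h$ is therefore (2), for every value of $(\bar B,\bar A)$. So $\bar f$ is the full batch loss with the unsampled blocks frozen. Step (3) subtracts $(\gamma/\pi_{ij})\,\widehat g_i^h[j]$ from each sampled block $j$, which gives (7).

The multipliers $\mathbf 1\{j\in\mathcal I_i\}/\pi_{ij}$ of $S_i$ lie in $[0,M]$ and have mean one given $\mathcal H_t$ and the basis. The multipliers of $F$ in its own eigenbasis lie in $[1-\rho,1]$. This gives (8). □

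### A.2 Nonconvex Convergence

The following are Assumptions C.1–C.3 of Anonymous (2027) in our notation. Their constants do not depend on the round, the horizon, or the step sizes.

**Assumption A.1** (Smoothness and lower bound)**.** *The gradient $\nabla f_i$ is $L$-Lipschitz on the local trajectories of client $i$. The objective $J$ is $L$-smooth on each segment $[X_t,X_{t+1}]$, and $J\ge J_*$.*

**Assumption A.2** (Stochastic gradients)**.** *Given $\mathcal H_t$ and the basis, sampled indices, and earlier batches of client $i$, the vector $\widehat g_i^h$ has mean $\nabla f_i(Y_i^h)$ and second moment at most $G^2$.*

**Assumption A.3** (Direction sampling)**.** *Indices are drawn afresh in each round, with conditional inclusion probabilities $\pi_{ij}\ge\pi_{\min}=1/M>0$.*

*Proof of Theorem 5.1.* Fix a round and write $X=X_t$ and $g=g_t$.

**One direction.** Since $\|S_i\|\le M$, every local direction satisfies $\mathbb E_t\|d_i^h\|^2\le M^2G^2$, and hence $\mathbb E_t\|d_i^h\|\le MG$. We have $\mathbb E_t[S_i\nabla f_i(X)]=\nabla f_i(X)$ by (8), and $\mathbb E_t[S_i\nabla f_i(Y_i^h)]=\mathbb E_td_i^h$ by Assumption A.2. Therefore

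$$\nabla f_i(X)-\mathbb E_t[Fd_i^h]=\mathbb E_t\Big[S_i\big(\nabla f_i(X)-\nabla f_i(Y_i^h)\big)+(I-F)d_i^h\Big].\tag{11}$$

By (7), (8), and Assumption A.1, the vector in brackets on the right has norm at most $L\gamma M\sum_{s<h}\|d_i^s\|+\rho\|d_i^h\|$. This holds on every sample path, so no independence is needed. Thus (11) has norm at most $(L\gamma Mh+\rho)MG$.

**Descent and rate.** By (5) and (7), $X_{t+1}=X-\eta u$, where $u$ is the average of the vectors $Fd_i^h$, $0\le h<K$, with weights $p_i/K$. Averaging (11) gives the first bound below. Convexity of $\|\cdot\|^2$ and $\|F\|\le1$ give the second:

$$\|g-\mathbb E_tu\|\le\beta:=\Big(\frac{L\gamma M(K-1)}2+\rho\Big)MG,\qquad\mathbb E_t\|u\|^2\le M^2G^2.\tag{12}$$

Smoothness gives $J(X_{t+1})\le J(X)-\eta\langle g,u\rangle+\frac{L\eta^2}2\|u\|^2$. Together with Cauchy–Schwarz and (12), this yields

$$\|g\|^2-\beta\|g\|\ \le\ \langle g,\mathbb E_tu\rangle\ \le\ \frac{J(X_t)-\mathbb E_tJ(X_{t+1})}{\eta}+\frac{L\eta}2M^2G^2.\tag{13}$$

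The left side is at least $\frac12(\|g\|^2-\beta^2)$. Take expectations, which are finite by induction from (13) and $J\ge J_*$. Summing over $t<T$ and using $J(X_T)\ge J_*$ gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{2\Delta_J}{\eta T}+L\eta M^2G^2+\beta^2,$$

which is (9). Substituting $\gamma=a/\sqrt T$, $\eta=\eta_saK/\sqrt T$, and $\rho\le\lambda aK/\sqrt T$ gives (10). □
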